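\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\T}{T_\gamma}
\newcommand{\Reg}{\mathrm{Regret}}

\title{The Limits of Reinforcement Learning in Multi-Phase Auction Design with Private Markov Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a seller who learns to run multi-phase auctions while the preferences of strategic, impatient bidders follow an unknown Markov Decision Process (MDP). Earlier regret guarantees assume that the seller observes the state. We show that this assumption can decide whether efficient learning is possible, and we identify three regimes for $K$ episodes of length $H$.

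First, if the state is public, the seller attains $\tO(\sqrt K)$ regret against the optimal dynamic mechanism, even when the winner moves the state. Second, if the state is a bidder's private valuation and only the choice of item moves it, the optimal regret is $\tilde\Theta(K^{2/3})$. Third, if a private valuation is moved by who wins, learning can take exponentially long. This is our main result. We give a market with one bidder and five states in which every mechanism earns an arbitrarily small fraction of what informed posted prices earn, for $K$ up to $e^{\Omega(H)}$. The same MDP is identified in $O(H)$ episodes when its states are observed. Our upper bounds need no prior and hold in every equilibrium. Our lower bounds allow arbitrary messages, randomization and unlimited transfers.
\end{abstract}

\section{Introduction}

What is sold today changes what buyers want tomorrow. \citet{ai2026} model this effect by an MDP and ask whether a seller can learn to price in it when bidders may lie. They give a positive answer. Their algorithm delays its updates, so that impatient bidders gain little by manipulating it, and it competes with the best item choices and reserve prices.

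Their model has two restrictions. The seller observes the state, and the state responds to the item on offer but not to who receives it. Both often fail. An advertiser's remaining demand is known only to him, and it falls when he wins. Classical dynamic mechanism design therefore lets valuations be private Markov processes that respond to allocations \citep{bergemann2010,athey2013,pavan2014}. That theory takes the law of these processes as given, and under this premise neither restriction is needed. This leads to our question: \emph{can an optimal auction still be learned when the evolving preferences are private and are shaped by the auction's own outcomes?}

One might expect so. The seller controls every action, she can pay bidders to tolerate exploration, and delay protects her data. We show that the answer is no. To reach an unexplored part of an MDP, the seller must act on the current state, and so she must ask for it. Exploration may require her to use the answer against the bidder's immediate interest. If he can lie in a way that leaves the distribution of his messages unchanged, no payment rule deters him.

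\medskip\noindent\textbf{Our Contributions.}
We measure regret against the revenue of the best dynamic mechanism for the true environment. Table~\ref{tab} gives its optimal dependence on $K$ in all four cases.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Item moves the state & Item and winner move the state\\ \hline
Public state & $K^{1/2}$ (Theorem~\ref{thm:public}) & $K^{1/2}$ (Theorem~\ref{thm:public})\\ \hline
Private state & $K^{2/3}$ (Theorems~\ref{thm:upper} and \ref{thm:lower}) & $K$, up to $K=e^{\Omega(H)}$ (Theorem~\ref{thm:main})\\ \hline
\end{tabular}
\caption{Optimal regret, up to factors polynomial in $\log K$ and the problem parameters.}
\label{tab}
\end{table}

The main contribution is the second row. Both of its lower bounds come from incentives alone. They use one bidder and at most six states, they apply to welfare as well as revenue, and they hold even if the seller knows the prior and selects the equilibrium. They concern markets in which the bidder, too, is initially unsure how his preferences will evolve.

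The upper bounds hold whatever the bidders know. They face three challenges. First, forward-looking bidders misreport to steer the state within an episode, which no delay prevents. Second, the seller nevertheless needs honest data. Third, she must explore with those data. We address all three with a mechanism called \underline{S}ettlement with \underline{E}scrowed \underline{A}ppraisals for \underline{L}earning (SEAL).

\subsection{Related Works}

\noindent\textbf{Learning from Impatient Bidders.}
\citet{amin2013,amin2014} showed that discounting makes it possible to learn prices from a strategic buyer. Later work treats contextual auctions \citep{golrezaei2019}, dynamic benchmarks \citep{deng2020}, Stackelberg games \citep{haghtalab2022} and menus \citep{zuo2026}. We take two devices from this literature and from \citet{ai2026}: rare random prices, and delayed use of data. \citet{qiu2022} learn dynamic VCG mechanisms with a tight $K^{2/3}$ regret, and \citet{leon2025} treat an average-reward version. The seller observes the state in both. There the $K^{2/3}$ rate is the cost of estimating counterfactual VCG payments, which our objective does not require. We know of no earlier regret characterization for private Markov states.

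\medskip\noindent\textbf{Dynamic Mechanism Design.}
\citet{bergemann2010}, \citet{athey2013} and \citet{kakade2013} implement optimal policies with private states, including policies that learn. Their designer shares the agents' discount factor, whereas a regret-minimizing seller wants more exploration than impatient bidders do. Our payment rule is a sequential version of the expected externality payments of \citet{agv1979}, in the spirit of \citet{cremer1985} and especially \citet{csoka2021}. Cs\'oka shows, for a known model, that such payments guarantee a truthful agent his utility whatever the others do. We combine this idea with learned forecasts.

\medskip\noindent\textbf{Incentivized Exploration.}
A principal who can only recommend actions may need exponentially many rounds to explore \citep{kremer2014,sellke2021}. \citet{simchowitz2021} study that model in MDPs. Payments help in bandit problems \citep{frazier2014}. Our seller has both money and full control of the actions, and lacks only the state. \citet{babaioff2009} and \citet{devanur2009} prove $K^{2/3}$ lower bounds for truthful pay-per-click auctions, which disappear under truthfulness in expectation \citep{babaioff2010}. Our bounds hold for randomized mechanisms in Bayes--Nash equilibrium. Their proofs combine combination-lock MDPs \citep{koenig1993} with the principle behind cyclic monotonicity \citep{rochet1987}, that transfers cannot deter undetectable deviations.

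\medskip\noindent\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$ and $\|u\|_M=(u^\top Mu)^{1/2}$. The projection of $t$ onto $[a,b]$ is $[t]_a^b$, and $d_W$ is the 1-Wasserstein distance. The symbol $\tO$ hides absolute constants and logarithmic factors.

\section{Preliminaries}

A seller (she) meets $N$ bidders (each he) for $K$ episodes of $H$ steps. At step $h$ she chooses an item $\upsilon_h$ from a set $\Upsilon$ of finite size $A$. She also chooses a winner $w_h\in\{0\}\cup[N]$, where $0$ means no sale. Both choices are public. The winner receives a reward in $[0,3]$, and \emph{welfare} is the sum of these rewards. The dynamics are \emph{item-driven} if transitions do not depend on $w_h$, and \emph{winner-driven} in the general case.

\medskip\noindent\textbf{Public States.}
Every episode starts at a fixed state $x_1$, and everyone observes $x_h$. After the item is chosen, bidder $i$ privately learns his reward
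\[
r_{ih}=1+\mu_{ih}(x_h,\upsilon_h)+z_{ih},\qquad \mu_{ih}\in[0,1].
\]
The noises $z_{ih}\sim F_{ih}$ are independent, have mean zero and lie in $[-1,1]$. They are otherwise arbitrary. The seller then picks the winner, and $x_{h+1}\sim P_h(\cdot\mid x_h,\upsilon_h,w_h)$.

\begin{assumption}\label{ass:linear}
There is a known map $\phi(x,\upsilon,w)\in\mathbb R^d$ with $\|\phi\|\le1$ such that
\[
P_h(\cdot\mid x,\upsilon,w)=\langle\phi(x,\upsilon,w),\mathcal M_h(\cdot)\rangle,\qquad
\mu_{ih}(x,\upsilon)=\langle\phi(x,\upsilon,i),\theta_{ih}\rangle .
\]
Here $\|\theta_{ih}\|\le\sqrt d$, and $\|\int f\,d\mathcal M_h\|\le\sqrt d$ whenever $|f|\le1$.
\end{assumption}

The environments of \citet{ai2026} are the item-driven case with a common, smooth noise law.

\medskip\noindent\textbf{Private States.}
Here the state of bidder $i$ is his valuation $s_{ih}$, and his reward for item $\upsilon$ is $s_{ih}(\upsilon)$. Valuations lie in a known set $\cS\subset[0,3]^\Upsilon$ of finite size $S\ge2$, and we put $g=\min_{s\ne s'}\|s-s'\|_\infty$. Only bidder $i$ sees $s_{ih}$. The seller may consult the bidders before choosing $(\upsilon_h,w_h)$. Independently across bidders,
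\[
s_{i1}\sim P_{i0},\qquad s_{i,h+1}\sim P_{ih}(\cdot\mid s_{ih},\upsilon_h,w_h).
\]
We regard $P_{i0}$ as a kernel from a dummy state and item.

\medskip\noindent\textbf{Markets and Mechanisms.}
The \emph{environment} $\cE$ consists of the kernels and reward laws. A \emph{market} is a joint law of $\cE$ and of private signals that the bidders receive before play. Given $\cE$, all later draws of nature are fresh. A point mass describes a fixed environment that the bidders know. Other markets describe bidders who are also learning.

The seller receives no signal and commits to a \emph{mechanism}. It may randomize, exchange arbitrary messages and charge integrable payments of either sign. At the start of each episode any bidder may leave for good, after which he neither wins nor pays.

\medskip\noindent\textbf{Impatient Bidders.}
Let $u_{ik}$ be bidder $i$'s rewards minus his payments in episode $k$. He maximizes $\E\sum_k\gamma^ku_{ik}$ for a known $\gamma\in(0,1)$. We write $\T=1/(1-\gamma)$. \emph{Equilibrium} means Bayes--Nash equilibrium. Our mechanisms use finitely many messages, so an equilibrium exists whenever environments, signals, states and noises take finitely many values.

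\medskip\noindent\textbf{Performance Metric.}
Let $W^*(\cE)$ be the largest expected welfare in one episode for a planner who knows $\cE$ and sees states and rewards as they are drawn. We define
\[
\Reg(K)=K\,\E[W^*(\cE)]-\E[\text{total payments}].
\]
The next proposition shows that this compares the seller with the optimal dynamic mechanism.

\begin{proposition}\label{prop:benchmark}
In every equilibrium of every mechanism, expected revenue is at most expected welfare, which is at most $K\,\E[W^*]$. A seller who knows $\cE$ has a mechanism that earns at least $KW^*(\cE)-N$ in every equilibrium.
\end{proposition}
\begin{proof}
Let $U_{ik}=\E\sum_{l\ge k}\gamma^{l-k}u_{il}$. Leaving at episode $k$ is a feasible deviation, so $U_{ik}\ge0$. Hence
\[
\E\sum_ku_{ik}=U_{i1}+(1-\gamma)\sum_{k\ge2}U_{ik}\ge0 .
\]
Revenue is welfare minus these utilities, which gives the first claim. The second is proved at the end of Appendix~\ref{app:upper}.
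\end{proof}

In particular, our upper bounds on regret also bound the loss of welfare.

\section{Public States}\label{sec:public}

We begin with public states, where the winner's influence costs nothing in the rate. Both versions of SEAL use the constants $B=16H^2$ and $\delta=(NBK)^{-3}$. When the market \emph{closes}, all sales and payments stop forever. Departures and closure are announced.

\subsection{SEAL When the State is Public}

\noindent\textbf{Addressing Challenge 1: Steering.}
We make no attempt to keep bids truthful. We arrange instead that a bidder pays for whatever his bid does to the seller. Let $\Psi(b)$ be her estimate of present and future welfare given the simultaneous bids $b=(b_1,\dots,b_N)$. Let $\hat\nu_i$ be her forecast of the law of a truthful $b_i$. For $0\le i\le N$ define
\begin{equation}\label{eq:G}
G_i=\int\Psi(b_1,\dots,b_i,t_{i+1},\dots,t_N)\prod_{j>i}\hat\nu_j(dt_j).
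\end{equation}
To \emph{settle with} $(\Psi,\hat\nu)$ means that the winner pays his reported reward and every bidder $i$ receives the credit $G_i-G_{i-1}$. The credits sum to $\Psi(b)-G_0$. A truthful bidder's credit has mean zero if his own forecast is correct, and a rebate will cover the forecast error.

\medskip\noindent\textbf{Addressing Challenge 2: Honest Data.}
Along with his bid, each bidder submits a sealed \emph{appraisal} of his reward. It is held back for $D$ episodes before it enters any estimate. With small probability it is \emph{audited}: the seller draws a price uniformly from $[0,3]$, sells to this bidder at that price if his appraisal is at least the price, and closes the market. Closing removes any motive to steer the state through an audit. We set $\eta=\delta/(NHK)$ and $D=\lceil\T\log(8BK^3/\eta^2)\rceil$.

\begin{algorithm}[h]
\caption{SEAL with Public States}\label{alg:public}
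\begin{algorithmic}[1]
\STATE Secretly select at most one triple $(i,k,h)$ for audit, each with probability $\eta$.
\FOR{$k=1,\dots,K$}
\STATE Pay a stipend $1/K$ to every bidder who stays. Close the market if anyone leaves.
\STATE If $k>D$, compute \eqref{eq:rebate} and \eqref{eq:lsvi} from episodes $1,\dots,k-D$.
\FOR{$h=1,\dots,H$}
\STATE Offer an item $\upsilon_h$ maximizing $Q_h(x_h,\cdot)$, or a fixed item if $k\le D$.
\STATE Collect bids $b_i$ and appraisals $y_{ih}^k$ in $\{0,1/K,\dots,3\}$. Run the audit if it is due.
\STATE If $k>D$, choose $w_h$ attaining the maximum in $\Psi_h(b)$, settle with $(\Psi_h,(\hat\nu_{ih})_i)$, and pay each bidder the rebate $\rho_{ih}(x_h,\upsilon_h)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Addressing Challenge 3: Exploration.}
We adapt LSVI-UCB \citep{jin2020}. Fix $k>D$, put $n=k-D$, and let sums run over episodes $\tau\le n$. Define
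\[
\phi_{ih}^\tau=\phi(x_h^\tau,\upsilon_h^\tau,i),\quad
\phi_h^\tau=\phi(x_h^\tau,\upsilon_h^\tau,w_h^\tau),\quad
\Lambda_{ih}=I+\sum\phi_{ih}^\tau\phi_{ih}^{\tau\top},\quad
\Lambda_h=I+\sum\phi_h^\tau\phi_h^{\tau\top}.
\]
Let $\hat\theta_{ih}=\Lambda_{ih}^{-1}\sum\phi_{ih}^\tau(y_{ih}^\tau-1)$ and $\hat\mu_{ih}(x,\upsilon)=[\langle\phi(x,\upsilon,i),\hat\theta_{ih}\rangle]_0^1$. Let $\hat F_{ih}$ be the empirical law of the residuals $[y_{ih}^\tau-1-\hat\mu_{ih}(x_h^\tau,\upsilon_h^\tau)]_{-1}^1$. The forecast $\hat\nu_{ih}(x,\upsilon)$ is $\hat F_{ih}$ shifted by $1+\hat\mu_{ih}(x,\upsilon)$, and the rebate is
\begin{equation}\label{eq:rebate}
\rho_{ih}(x,\upsilon)=\min\big\{4,\ \alpha\|\phi(x,\upsilon,i)\|_{\Lambda_{ih}^{-1}}+4\alpha/\sqrt n\big\}.
\end{equation}
With $V_{H+1}=0$, $b_0=0$ and $\omega_h=\Lambda_h^{-1}\sum\phi_h^\tau V_{h+1}(x_{h+1}^\tau)$, define backwards in $h$
\begin{equation}\label{eq:lsvi}
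\begin{aligned}
C_h(x,\upsilon,w)&=\big[\langle\phi(x,\upsilon,w),\omega_h\rangle+\beta\|\phi(x,\upsilon,w)\|_{\Lambda_h^{-1}}\big]_0^{3(H-h)},\\
\Psi_h(b)&=\max_w\{b_w+C_h(x,\upsilon,w)\},\\
Q_h(x,\upsilon)&=\int\Psi_h\,d\big(\textstyle\bigotimes_i\hat\nu_{ih}(x,\upsilon)\big)+\sum_i\rho_{ih}(x,\upsilon),\\
V_h(x)&=\min\big\{3(H-h+1),\ \max_\upsilon Q_h(x,\upsilon)\big\}.
\end{aligned}
\end{equation}

\subsection{Regret Bound When the State is Public}

Let $\iota=\log(2dHKN)$, $\alpha=c_1\sqrt{d\iota}$ and $\beta=c_2NdH\sqrt\iota$. The absolute constants $c_1,c_2$ are fixed in Lemma~\ref{lem:estimates}.

\begin{theorem}\label{thm:public}
In every public-state market satisfying Assumption~\ref{ass:linear}, every equilibrium of Algorithm~\ref{alg:public} has
\[
\Reg(K)=\tO\big(Nd^{3/2}H^2\sqrt K+dH(H+N)\T\big).
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:public}.
\end{proof}

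The order $\sqrt K$ is optimal. Take $H=2$, two items and one bidder without a signal. Let the first item chosen determine the probability that the second reward is $2$ rather than $1$. Seller and bidder together then form an algorithm for a two-armed Bernoulli bandit. They lose $\Omega(\sqrt K)$ welfare under the prior of \citet{auer2002}, and Proposition~\ref{prop:benchmark} transfers this loss to revenue.

\section{Private States}\label{sec:private}

With private states the two messages can no longer be kept apart, because the report that serves as data must also guide exploration.

\subsection{SEAL When the Dynamics are Item-Driven}

\noindent\textbf{Addressing Challenges 1 and 2: Steering and Honest Data.}
With item-driven dynamics, the seller can explore by showing items without selling them. We call such an episode an \emph{interview}. Only audits are then at stake. An audit now draws an item uniformly at random and treats the reported reward for it as the appraisal. A bidder might still lie to reach states where audits are lucrative, so later steps are audited much more rarely. We set
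\[
\zeta=\frac{g^2}{72A},\qquad \eta_h=\frac{\delta\zeta^h}{K},\qquad
D=\Big\lceil\T\log\frac{48ABK^2}{g^2\eta_H\delta}\Big\rceil=\tO(H\T).
\]

\noindent\textbf{Addressing Challenge 3: Exploration.}
Each bidder has a block of $n=\lceil H^2(S^2A)^{1/3}K^{2/3}+\sqrt{H^3SADK}\rceil$ interviews. We use a delayed variant of reward-free exploration \citep{kaufmann2021}. In interview $t$, the reports from his first $\max\{t-D,0\}$ interviews give counts $m_h^t(s,\upsilon)$ and empirical kernels $\hat P_h^t$. A kernel with count zero is uniform. With $\ell=\log(4NHSAK/\delta)$, put
\[
e_h^t(s,\upsilon)=\min\Big\{2,\sqrt{2S\ell/m_h^t(s,\upsilon)}\Big\},\qquad
\hat J^t(\pi)=\E_{\hat P^t,\pi}\sum_{h=0}^{H-1}e_h^t(s_h,\upsilon_h).
\]
Let $\pi^t$ be a deterministic Markov item policy that maximizes $\hat J^t$.

\begin{algorithm}[h]
\caption{SEAL with Private States (stopped after $K$ episodes)}\label{alg:private}
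\begin{algorithmic}[1]
\STATE Secretly select at most one interview step for audit, step $h$ of each interview with probability $\eta_h$. The audit closes the market even if its bidder has left.
\STATE In every episode that begins with the market open, pay $1/K$ to every bidder who stays.
\FOR{$i=1,\dots,N$}
\STATE For $t=1,\dots,n$, choose items by applying $\pi^t$ to bidder $i$'s reports. Idle if he has left.
\STATE For a $t$ minimizing $\hat J^t(\pi^t)$, set $\hat P_i=\hat P^t$ and $\epsilon_i=\min\{2H,(H+1)\hat J^t(\pi^t)\}$.
\ENDFOR
\STATE Idle for $D$ episodes. Compute the optimal welfare value functions $\hat V_h$ on $\cS^N$ for $(\hat P_i)_i$.
\FOR{each remaining episode}
\STATE Close the market if anyone has left. Otherwise pay each bidder the rebate $2H\epsilon_i$.
\STATE At step $h$, collect reports $b_{ih}\in\cS$ and take the action that attains $\hat V_h(b_h)$. Settle with $\Psi=\hat V_h$ and $\hat\nu_i=\hat P_{i,h-1}(\cdot\mid b_{i,h-1},\upsilon_{h-1})$.
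\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Bounds When the Dynamics are Item-Driven}

\begin{theorem}\label{thm:upper}
In every private-state market with item-driven dynamics, every equilibrium of Algorithm~\ref{alg:private} has
\[
\Reg(K)=\tO\Big(NH^3\big[(S^2A)^{1/3}K^{2/3}+\sqrt{SA\T K}\big]\Big).
\]
The dependence on $1/g$ is logarithmic.
\end{theorem}

The algorithm gives up all sales while it explores. The next theorem shows that no mechanism achieves a better exponent.

\begin{theorem}\label{thm:lower}
Let $K\ge\T^4$ and $H\ge13+\log_2K$. There is a private-state market with item-driven dynamics, one bidder, two items, six states, two possible environments and $\log(1/g)=O(\log(HK))$, in which every equilibrium of every mechanism has
\[
\Reg(K)\ge2^{-18}(K/\T)^{2/3}.
\]
The same bound holds for the loss of welfare.
\end{theorem}
\begin{proof}
Theorems~\ref{thm:upper} and \ref{thm:lower} are proved in Appendices~\ref{app:upper} and \ref{app:lower}.
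\end{proof}

\subsection{Impossibility When the Dynamics are Winner-Driven}

If winning moves the state, the seller cannot explore without allocating, and interviews are no longer available. Nothing can replace them.

\begin{theorem}\label{thm:main}
Let $H\ge2$, $\gamma\in(0,1)$ and $\kappa\in(0,1/2]$. There is a private-state market with one bidder, five states, $A=\lceil36H\T^2/\kappa\rceil$ items and $g\ge\kappa/(6H)$ that has the following properties.
\begin{enumerate}
\item[(a)] A planner who observes the states identifies the environment within $A$ episodes.
\item[(b)] If the environment is known, posted prices earn at least $HK$.
\item[(c)] If $K\le\frac\kappa6(3/2)^{\lfloor H/2\rfloor}$, then in every equilibrium of every mechanism, expected welfare and expected revenue are at most $\kappa HK$. In particular, $\Reg(K)\ge(1-\kappa)HK$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
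\end{proof}

Fix $\gamma$ and $\kappa$ and take $H$ of order $\log K$. The theorem then excludes every bound of the form $\mathrm{poly}(S,A,H,\T,1/g)\,K^a$ with $a<1$. With one bidder, a posted price is a second-price auction with a reserve. By part (b), the impossibility therefore also holds against the weaker benchmark of optimal reserve prices.

\section{Proof Sketch}

\subsection{Regret Decomposition}

Both upper bounds split the regret into three parts. The first comes from the initial episodes, in which nothing is sold. The second comes from audits, departures and failed estimates, and totals at most one. The third comes from the remaining episodes. There, settlement makes revenue telescope to the estimated optimal welfare, whatever the bids are. The seller loses only her stipends, rebates and estimation errors.

\subsection{Proof Techniques for the Lower Bounds}

\paragraph{Step 1: Remove the payments.}
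The bidder runs his equilibrium strategy on fictitious states that have the correct joint law. His expected payments do not change, so the deviation cannot raise his expected rewards. This constrains the allocation rule alone (Lemma~\ref{lem:fiction}).

\paragraph{Step 2: Fake the discovery.}
The seller might promise a prize for finding a valuable state. A deviating bidder can claim it with the right probability by imagining an environment drawn from his posterior. He risks only the rewards of a real discovery, which are small in expectation over his horizon $\T$.

\paragraph{Step 3: Compound the constraint.}
In Theorem~\ref{thm:main}, exploration requires selling when the valuation is low and withholding when it is high. Steps 1 and 2 cap the conditional probability of doing so at $2/3$ per step. In Theorem~\ref{thm:lower}, exploration slightly lowers the bidder's expected final reward. The same two steps show that, apart from a small allowance, the seller must forgo a sale for a constant fraction of her samples.

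\section{Conclusion and Discussion}

We have determined how the regret of multi-phase auctions depends on who observes the state and who moves it. Impatience plays two roles. It protects the seller's data from manipulation, as earlier work has shown. It also leaves the bidder with little stake in exploration, and with private states the seller may be unable to buy his cooperation.

Several questions remain. Our upper bounds rely on exact responses to rare audits, and their polynomial factors are not optimized. Algorithm~\ref{alg:private} plans over $\cS^N$, which is inefficient for large $N$. Theorem~\ref{thm:lower} uses valuations that are polynomially close in $K$, and we do not know the optimal rate for constant $g$. It would be most useful to find structural conditions on winner-driven dynamics that rule out the obstruction of Theorem~\ref{thm:main}.

\appendix

\section{Detailed Comparison with \citet{ai2026}}

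\citet{ai2026} compete with the best second-price policy, whose revenue is at most $W^*$. Theorem~\ref{thm:public} therefore also bounds regret against their benchmark. It uses more instruments, since SEAL pays credits and rebates whereas their algorithm sets only items and reserves.

For unknown noise their bound is $\tO(H^3\sqrt K+H^{5/2}\sqrt{K\log\mathcal N_{1/K}})$, with $d$, $N$ and $\gamma$ treated as constants. Here $\mathcal N_{1/K}$ is a covering number of a class of smooth noise laws. Under the same convention ours is $\tO(H^2\sqrt K)$, with no smoothness or covering assumption. Our audits and delay adapt their random pricing policy and buffer periods. Private states and winner-driven dynamics lie outside their model.

\section{Omitted Proof in Section~\ref{sec:public}}\label{app:public}

\subsection{Useful Lemmas for Proving Theorem~\ref{thm:public}}

The first two lemmas apply to both versions of SEAL. In both, a bidder's utility and payments in one episode are at most $B$ in absolute value. With public states, \emph{truthful} means that both messages equal the reward rounded down to the grid.

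Let $\Pr^0$ be the law of play when no audit is selected. The selection is secret, so actual play is this process stopped at an independent audit. An audit of appraisal $y$ at reward $r$ gives expected utility
\begin{equation}\label{eq:audit}
\frac13\int_0^y(r-p)\,dp=\frac{r^2-(y-r)^2}{6}\in\Big[-\frac32,\frac32\Big].
\end{equation}

\begin{lemma}\label{lem:settle}
Suppose that $b_i$ has law $\nu_i$ given the environment, the past and the other current bids. Let $\psi(t)$ be $G_i$ with $b_i$ replaced by $t$. Then the conditional mean of bidder $i$'s credit is $\int\psi\,d(\nu_i-\hat\nu_i)$.
\end{lemma}
\begin{proof}
By \eqref{eq:G}, $G_i=\psi(b_i)$ and $G_{i-1}=\int\psi\,d\hat\nu_i$.
\end{proof}

Let $I_k$ be the event that the market has not closed and nobody has left before episode $k$. Let $\cF_k$ contain the environment, the signals, the audit selection, all play before episode $k$, and the decisions to stay at $k$.

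\begin{lemma}\label{lem:stay}
Let $\sG_k$ be events determined by the environment and play before episode $k$, with $\Pr(I_k\setminus\sG_k)\le\delta$. Suppose that on $I_k\cap\sG_k$ a bidder who stays and is truthful has $\E[u_{ik}\mid\cF_k]\ge1/K$, whatever the others do. Call episode $k$ \emph{normal} if no audit was selected at the outset, $I_k\cap\sG_k$ holds and everyone stays at $k$. In equilibrium, the episodes that are not normal contribute at most $1$ to the regret.
\end{lemma}
\begin{proof}
Let $J$ be the event that $I_k$ holds and bidder $i$ leaves at $k$. On $J$ he could instead stay, be truthful for one episode and then leave. This gains at least $\gamma^k[\Pr(J\cap\sG_k)/K-B\delta]$, so $\Pr(J)\le(1+BK)\delta$. A union bound over the first departure shows that an episode fails to be normal with probability at most $2\delta+NK(1+BK)\delta\le4NBK^2\delta$. Such an episode costs at most $3H+NB\le2NB$. The total is at most $8N^2B^2K^3\delta\le1$.
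\end{proof}

\begin{lemma}\label{lem:appraisal}
In every equilibrium of Algorithm~\ref{alg:public}, with probability at least $1-\delta/2$, all submitted appraisals are within $2/K$ of the true rewards.
\end{lemma}
\begin{proof}
Let $E$ be the event that appraisal $(i,k,h)$ is submitted and errs by more than $2/K$. On $E$, let bidder $i$ replace it by the truthful appraisal and then behave as though he had not done so. If this triple is audited, he gains at least $\gamma^k/(2K^2)$ on $E$, by \eqref{eq:audit}. Otherwise play is unchanged before episode $k+D$, and he loses at most $2BK\gamma^{k+D}$. Since $\gamma\le e^{-1/\T}$, equilibrium requires
\[
\Pr(E)\le{\Pr}^0(E)\le4BK^3\gamma^D/\eta\le\eta/2 .
\]
Sum over the $NHK$ triples.
\end{proof}

We use three standard facts. Let $\phi_\tau$ be predictable with $\|\phi_\tau\|\le1$, and let $\Lambda=I+\sum_{\tau\le n}\phi_\tau\phi_\tau^\top$ with $n\le K$. For martingale differences $|\xi_\tau|\le R$, Theorem 1 of \citet{abbasi2011} gives, with probability at least $1-\delta'$,
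\begin{equation}\label{eq:self}
\Big\|\sum\phi_\tau\xi_\tau\Big\|_{\Lambda^{-1}}^2\le R^2\big(d\log(1+K)+2\log(1/\delta')\big).
\end{equation}
For arbitrary real numbers $e_\tau$,
\begin{equation}\label{eq:proj}
\Big\|\sum\phi_\tau e_\tau\Big\|_{\Lambda^{-1}}^2\le\sum e_\tau^2 .
\end{equation}
Finally, the empirical distribution function of $n$ i.i.d.\ draws has uniform error at most $\sqrt{\log(2/\delta')/(2n)}$ with probability at least $1-\delta'$ \citep{massart1990}.

\begin{lemma}\label{lem:estimates}
Let $\nu_{ih}(x,\upsilon)$ be the true law of $r_{ih}$. For $k>D$, let $\sG_k$ be the event that, for all $i,h$ and all arguments,
\begin{align}
d_W(\nu_{ih},\hat\nu_{ih})+1/K&\le\rho_{ih},\label{eq:E1}\\
0\le C_h-P_hV_{h+1}&\le\min\{3H,\ 2\beta\|\phi\|_{\Lambda_h^{-1}}\}.\label{eq:E2}
\end{align}
For suitable absolute constants $c_1,c_2$, every equilibrium has $\Pr(I_k\setminus\sG_k)\le\delta$.
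\end{lemma}
\begin{proof}
Set features to zero after closure, and draw noises for all episodes. We apply the concentration bounds conditionally on the environment, with total failure probability $\delta/2$. We then intersect with the event of Lemma~\ref{lem:appraisal}.

\emph{Rewards.} By \eqref{eq:self} and \eqref{eq:proj}, for large $c_1$,
\[
\|\hat\theta_{ih}-\theta_{ih}\|_{\Lambda_{ih}}\le\sqrt d+O(\sqrt{d\iota})+2\le\alpha .
\]
Hence $|\hat\mu_{ih}-\mu_{ih}|\le\alpha\|\phi\|_{\Lambda_{ih}^{-1}}$ everywhere. By Cauchy--Schwarz, its average over the $n$ data points is at most $\alpha/\sqrt n$. The residuals thus differ from the true noises by at most $2/K+\alpha/\sqrt n$ on average. The empirical law of the true noises is within $\alpha/\sqrt n$ of $F_{ih}$ in $d_W$. Therefore $d_W(\hat F_{ih},F_{ih})\le3\alpha/\sqrt n$, and \eqref{eq:E1} follows. The cap in \eqref{eq:rebate} is harmless because both laws lie on $[0,3]$.

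\emph{Transitions.} The function $V_{h+1}$ is determined by $N+1$ vectors of norm at most $3HK$, by $N+1$ matrices $0\preceq\Lambda^{-1}\preceq I$, and by the laws $\hat F_{i,h+1}$. Let $\mathcal V$ be the class obtained by letting the vectors and matrices vary while \emph{substituting the true laws} $F_{i,h+1}$. This class does not depend on the data. Its members are 1-Lipschitz in each vector, and $\frac12$-H\"older with constant $\beta$ in each matrix. So it has a $1/K$-net in the supremum norm whose size has logarithm $O(Nd^2\log(\beta dHKN))$.

Since $\Psi_{h+1}$ is 1-Lipschitz in each bid, the substitution moves $V_{h+1}$ by at most $3N\alpha/\sqrt n$. Thus $V_{h+1}$ is within $4N\alpha/\sqrt n$ of a net point. Put $\xi_\tau=V_{h+1}(x_{h+1}^\tau)-P_hV_{h+1}(x_h^\tau,\upsilon_h^\tau,w_h^\tau)$. Apply \eqref{eq:self} to all net points and \eqref{eq:proj} to the remainder. This gives
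\[
\Big\|\sum\phi_h^\tau\xi_\tau\Big\|_{\Lambda_h^{-1}}\le O\big(dH\sqrt{N\log(\beta dHKN)}\big)+8N\alpha .
\]
Let $\omega^*=\int V_{h+1}\,d\mathcal M_h$, so that $\|\omega^*\|\le3H\sqrt d$. Then
\[
\langle\phi,\omega_h\rangle-P_hV_{h+1}=\phi^\top\Lambda_h^{-1}\Big(\sum\phi_h^\tau\xi_\tau-\omega^*\Big).
\]
For large $c_2$, this is at most $\beta\|\phi\|_{\Lambda_h^{-1}}$ in absolute value. As $0\le P_hV_{h+1}\le3(H-h)$, we obtain \eqref{eq:E2}.
\end{proof}

\begin{lemma}\label{lem:potential}
Let $\|\phi_k\|\le1$ and $\Lambda^k=I+\sum_{\tau\le k}\phi_\tau\phi_\tau^\top$. For all $a,b>0$,
\[
\sum_{k=D+1}^K\min\{a,\ b\|\phi_k\|_{(\Lambda^{k-D})^{-1}}\}\le aDd\log_2(1+K)+b\sqrt{2dK\log(1+K)} .
\]
\end{lemma}
\begin{proof}
The nonnegative terms $\log_2(\det\Lambda^k/\det\Lambda^{k-D})$ sum to at most $Dd\log_2(1+K)$. So at most that many of them exceed $1$. For every other $k$ we have $\Lambda^k\preceq2\Lambda^{k-D}$, and hence
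\[
\|\phi_k\|^2_{(\Lambda^{k-D})^{-1}}\le2\|\phi_k\|^2_{(\Lambda^k)^{-1}}=2\Big(1-\frac{\det\Lambda^{k-1}}{\det\Lambda^k}\Big)\le2\log\frac{\det\Lambda^k}{\det\Lambda^{k-1}} .
\]
Sum these inequalities and apply Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:public}}

For $k\le D$ let $\sG_k$ be the sure event. A truthful winner pays at most his reward, and a truthful audit has nonnegative utility. The function $\psi$ of Lemma~\ref{lem:settle} is 1-Lipschitz, and rounding moves a bid by at most $1/K$. So by \eqref{eq:E1}, a truthful bidder's credit plus rebate has nonnegative conditional mean at every step. With the stipend, Lemma~\ref{lem:stay} applies.

Consider a normal episode $k>D$. With $r_{0h}=0$, the optimal welfare values satisfy
\[
V_h^*(x)=\max_\upsilon\E\max_w\{r_{wh}+P_hV_{h+1}^*(x,\upsilon,w)\}.
\]
By \eqref{eq:E1}, $Q_h(x,\upsilon)\ge\E\max_w\{r_{wh}+C_h(x,\upsilon,w)\}$. Backward induction with \eqref{eq:E2} gives $V_h\ge V_h^*$, and so $V_1(x_1)\ge W^*$.

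For \emph{any} bids, the revenue at step $h$ is
\begin{equation}\label{eq:telepublic}
\begin{aligned}
b_{w_h}-(\Psi_h(b)-G_0)-\sum_i\rho_{ih}&=G_0-C_h(x_h,\upsilon_h,w_h)-\sum_i\rho_{ih}\\
&\ge V_h(x_h)-C_h(x_h,\upsilon_h,w_h)-2\sum_i\rho_{ih}.
\end{aligned}
\end{equation}
Normality is $\cF_k$-measurable. We may therefore sum over $h$, use \eqref{eq:E2} and telescope in conditional expectation. The regret of the episode is at most
\[
\frac NK+\E\Big[\sum_h\Big(\min\{3H,2\beta\|\phi_h^k\|_{\Lambda_h^{-1}}\}+2\sum_i\rho_{ih}(x_h^k,\upsilon_h^k)\Big)\ \Big|\ \cF_k\Big].
\]
Apply Lemma~\ref{lem:potential} to each of the $H(N+1)$ feature sequences, and add the first $D$ episodes. We obtain
\[
\Reg(K)\le3HD+N+1+\tO\big(dH(H+N)D+H(\beta+N\alpha)\sqrt{dK}\big).
\]
Substituting $\alpha$, $\beta$ and $D$ completes the proof.\qed

\section{Omitted Proof in Section~\ref{sec:private}}

\subsection{Useful Lemmas for Proving Theorem~\ref{thm:upper}}

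\begin{lemma}\label{lem:interview}
In every equilibrium of Algorithm~\ref{alg:private}, all interview reports are true with probability at least $1-\delta/2$.
\end{lemma}
\begin{proof}
Fix the environment and the policy $\pi$ of one interview. The bidder's audit payoff in it is the $\Pr^0$-expectation of $\sum_h\eta_ha_h$, where $a_h$ is the average of \eqref{eq:audit} over items. Couple any reporting strategy with truthful reporting until the first false report, say at step $h$. Truthful reporting is then ahead by at least
\[
\frac{\eta_hg^2}{6A}-3\sum_{h'>h}\eta_{h'}\ \ge\ \eta_h\Big(\frac{g^2}{6A}-6\zeta\Big)\ \ge\ \frac{\eta_Hg^2}{12A}.
\]
So truthful reporting maximizes the audit payoff. The maximum is nonnegative and depends only on the environment and $\pi$.

Now fix an episode $k$ in bidder $i$'s block. Let him follow his equilibrium strategy through the decision to stay at $k$. If he stays, let him remain and be truthful ever after. In episodes $k,\dots,k+D-1$ he receives only stipends and audit payoffs from his own block. Staying maximizes the stipends, since only the audit can close the market in these episodes. The policies of his interviews among them depend only on reports made before $k$, so the deviation leaves them unchanged. It therefore loses nothing in these episodes. In episode $k$ it gains at least $\gamma^kq\,\eta_Hg^2/(12A)$, where $q$ is the $\Pr^0$-probability of a false report at $k$. Later it loses at most $2BK\gamma^{k+D}$. Hence
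\[
q\le24ABK\gamma^D/(g^2\eta_H)\le\delta/(2K).
\]
Sum over $k$.
\end{proof}

We use the following simulation inequality. Under a common policy, the $\ell_1$ distance between the trajectory laws of kernels $P$ and $\hat P$ is at most
\begin{equation}\label{eq:sim}
\E\sum_{h=0}^{H-1}\|P_h(\cdot\mid s_h,\upsilon_h)-\hat P_h(\cdot\mid s_h,\upsilon_h)\|_1 .
\end{equation}
The expectation may be taken under either model. This follows by exchanging one kernel at a time.

\begin{lemma}\label{lem:explore}
Consider a truthful, uninterrupted block of bidder $i$, with $n\le K$. With probability at least $1-\delta/(2N)$, the quantity \eqref{eq:sim} for $(P_i,\hat P_i)$, computed under $P_i$, is at most $\epsilon_i$ for every item policy, including randomized and history-dependent ones. Moreover,
\[
\E\epsilon_i=\tO\big(H^3(S\sqrt{A/n}+SAD/n)\big).
\]
\end{lemma}
\begin{proof}
The empirical law of $m$ draws on $S$ points has $\ell_1$ error at least $e$ with probability at most $2^S\exp(-me^2/2)$ \citep{weissman2003}. Take a union bound over $h,s,\upsilon,m$. With the stated probability, $e_h^t$ bounds the $\ell_1$ error of $\hat P_h^t$ for all $t,h$. Work on this event.

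Let $J^t$ be $\hat J^t$ computed under the true kernels. Both are expectations of a function with values in $[0,2H]$. So \eqref{eq:sim} gives $|J^t-\hat J^t|\le H\min\{J^t,\hat J^t\}$ for every policy. A deterministic Markov policy maximizes $J^t$ among all policies. Hence
\[
\sup_\pi J^t(\pi)\le(H+1)\hat J^t(\pi^t)\le(H+1)^2J^t(\pi^t).
\]
This proves the first claim. It also gives $\E\epsilon_i\le(H+1)^2n^{-1}\E\sum_tJ^t(\pi^t)+H\delta$.

The sum $\sum_tJ^t(\pi^t)$ has the same mean as $\sum_{t,h}e_h^t(s_h^t,\upsilon_h^t)$. At the $j$th visit to $(h,s,\upsilon)$, the delayed count is at least $j-D$. By Cauchy--Schwarz, the latter sum is at most $H(2SAD+2S\sqrt{2\ell An})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For $k\le Nn+D$ let $\sG_k$ be the sure event. For later $k$ let it be the event that the first conclusion of Lemma~\ref{lem:explore} holds for all bidders. Couple the blocks with truthful, uninterrupted ones, and write $\epsilon_i^\circ$ for the values that these produce. On $I_k$ the two coincide unless a report is false. So Lemmas~\ref{lem:interview} and \ref{lem:explore} give $\Pr(I_k\setminus\sG_k)\le\delta$ and $\E[\ind_{I_k}\epsilon_i]\le\E\epsilon_i^\circ+H\delta$.

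Let bidder $i$ be truthful in a selling episode. When he wins, he pays exactly his reward. Since $0\le\hat V_h\le3H$, Lemma~\ref{lem:settle} bounds his mean credit at step $h$ from below by
\[
-\tfrac32H\,\big\|(P_{i,h-1}-\hat P_{i,h-1})(\cdot\mid s_{i,h-1},\upsilon_{h-1})\big\|_1 .
\]
Whatever the others do, the items form a randomized, history-dependent policy for his chain. On $\sG_k$ his credits thus have total mean at least $-\frac32H\epsilon_i$, which the rebate covers. So Lemma~\ref{lem:stay} applies.

Write $G_{0,h}$ for $G_0$ at step $h$, and put $G_{0,H+1}=0$. By the Bellman equation, $\hat V_h(b_h)$ is the winner's reported reward plus $G_{0,h+1}$. For any reports, settlement therefore collects
\begin{equation}\label{eq:teleprivate}
\sum_{h=1}^H(G_{0,h}-G_{0,h+1})=G_{0,1},
\end{equation}
which is the optimal welfare of the estimated model. Apply \eqref{eq:sim} to the true optimal policy, and bound the distance between product kernels by the sum over bidders. On $\sG_k$ this gives $G_{0,1}\ge W^*-\frac32H\sum_i\epsilon_i$. A normal selling episode thus has regret at most $4H\sum_i\epsilon_i+N/K$. Altogether,
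\[
\Reg(K)\le3H\min\{Nn+D,K\}+N+1+\tO\big(NH^4K(S\sqrt{A/n}+SAD/n)\big).
\]
Substitute $n$, and use $D=\tO(H\T)$ and $\min\{D,K\}\le\sqrt{DK}$.\qed

\medskip\noindent\emph{Completion of Proposition~\ref{prop:benchmark}.}
A seller who knows $\cE$ settles from the first episode, using the true laws and optimal value functions. She pays the stipends and omits grids, rebates and audits. A truthful bidder who stays gets exactly $1/K$ in expectation, so nobody leaves. The identities in \eqref{eq:telepublic} and \eqref{eq:teleprivate} do not require item-driven dynamics. They give expected revenue $W^*-N/K$ in every episode.\qed

\subsection{A Useful Lemma for the Lower Bounds}

Both constructions have one bidder, who receives no signal. He values all items equally, so a state is a number and $w_h\in\{0,1\}$. If he leaves, we continue to draw his states with $w_h=0$ and a fixed item, which affects no payoff. We draw the randomness of the mechanism and of his strategy in advance. By Proposition~\ref{prop:benchmark}, it suffices to bound welfare.

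\begin{lemma}\label{lem:fiction}
Let the bidder deviate by running his equilibrium strategy on fictitious states $\tilde s_h^l$ in place of his real states $s_h^l$. Suppose that fictitious states, messages, actions and payments have the same joint law as states, messages, actions and payments in equilibrium. Then, under the deviation,
\[
\E\sum_{l=1}^K\gamma^l\sum_{h=1}^Hw_h^l\,(s_h^l-\tilde s_h^l)\le0 .
\]
\end{lemma}
\begin{proof}
His utility computed with the fictitious states has the same mean as his equilibrium utility. The left side is therefore his gain from the deviation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\noindent\textbf{The market.}
Put $L=H-1$, $\Delta=2^{-12}(K\T^2)^{-1/3}$ and $g=\Delta^2/(3L)$. The hypotheses give $2^{-L}\le\Delta$ and $\T^2\Delta\le2^{-12}$. The items are $0$ and $1$. The environment is $\vartheta\in\{0,1\}$, with $\Pr(\vartheta=1)=1/8$.

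For $h\le L$ the state is $g(\xi_h+2o_h)$, where the $\xi_h$ are independent fair bits. The flag starts at $o_1=0$ and becomes $1$ permanently after any step with $\upsilon_h\ne\xi_h$. An episode \emph{succeeds} if $\upsilon_h=\xi_h$ for all $h\le L$. The last state is $v\in\{1,2\}$. It equals $2$ with probability $\frac12+(2\vartheta-1)\Delta$ after a success, and with probability $\frac12$ otherwise.

Let $\lambda_k$ be the posterior probability of $\vartheta=1$ given all play before episode $k$. It depends only on the last states of earlier successful episodes, so the bidder knows it. With $\vartheta$ integrated out, the conditional probability of $v=2$ in episode $k$ is
\[
p_k=\tfrac12+(2\lambda_k-1)\Delta\,\ind\{\text{episode $k$ succeeds}\}.
\]
The martingale $\lambda_k$ moves only after successes. By Bayes' rule it moves by at most $2\Delta\lambda_k(1-\lambda_k)/\min\{p_k,1-p_k\}\le2\Delta$. Let $\tau$ be the first $k\le K$ with $\lambda_k>1/4$, or $K+1$ if there is none.

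\medskip\noindent\textbf{Exploration obstructs sales.}
We claim that for every $k$,
\begin{equation}\label{eq:claim}
a_k:=\Pr(\tau>k,\ \text{episode $k$ succeeds},\ v^k=1,\ w_H^k=1)\le21\T^2\Delta .
\end{equation}
On $\{\tau>k\}$, let the bidder deviate from episode $k$ onward. In episode $k$ he builds fictitious states from fresh fair bits. In later episodes he uses his real bits. At the last step of each episode $l\ge k$, he computes $p_l$ from the real history and $\tilde p_l$ from the fictitious history. Given $v$, he draws $\tilde v$ according to the coupling
\[
v=1+\ind\{U\le p_l\},\qquad\tilde v=1+\ind\{U\le\tilde p_l\},\qquad U\sim\mathrm{Unif}[0,1].
\]
Each fictitious state has the conditional law that the fictitious past prescribes. So Lemma~\ref{lem:fiction} applies.

Given everything before a last step, the allocation is a function $q(\tilde v)\in\{0,1\}$. The conditional mean of $w_H(v-\tilde v)$ is
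\begin{equation}\label{eq:gain}
(p_l-\tilde p_l)_+\,q(1)-(\tilde p_l-p_l)_+\,q(2).
\end{equation}
We bound the terms in Lemma~\ref{lem:fiction} after dividing by $\gamma^k$.
\begin{itemize}
\item The first $L$ steps of episode $k$ contribute at least $-3gL=-\Delta^2$. The first $L$ steps of later episodes contribute zero.
\item Consider the last step of episode $k$. We have $\tilde p_k\le\frac12$, and $\tilde p_k\le\frac12-\frac\Delta2$ after a fictitious success. If the real episode fails, then $p_k=\frac12$, and \eqref{eq:gain} is at least $\frac\Delta2q(1)\ind\{\text{fictitious success}\}$. If the real episode succeeds, \eqref{eq:gain} is at least $-\Delta$. The items are independent of the real bits, so a real success has probability $2^{-L}\le\Delta$. This step therefore contributes at least $\frac\Delta2a_k-\frac32\Delta^2$.
\item In episode $k+j$, the real and fictitious posteriors differ by at most $4j\Delta$, and the two success indicators agree. So \eqref{eq:gain} is at least $-8j\Delta^2$. These terms total at least $-8\Delta^2\sum_jj\gamma^j\ge-8\T^2\Delta^2$.
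\end{itemize}
Hence $\frac\Delta2a_k\le(\frac52+8\T^2)\Delta^2$, which gives \eqref{eq:claim}.

\medskip\noindent\textbf{The loss of welfare.}
Let $X$ count the episodes whose last item is unsold. Let $Y$ count the episodes that fail, and let $Z$ count the successful episodes before $\tau$. Let $R$ be $K\,\E W^*$ minus expected welfare. We have $W^*\ge\frac32+\vartheta\Delta$, and the welfare of an episode is at most $\Delta^2+v-\ind\{w_H=0\}$. Therefore
\begin{equation}\label{eq:R}
R\ge\E X+\Delta\,\E[\vartheta Y]-K\Delta^2 .
\end{equation}
Suppose that $R<K\Delta/64$. Then $\E X\le K\Delta$. Each success before $\tau$ ends with $v=1$ with conditional probability at least $\frac12$. So \eqref{eq:claim} yields
\[
\E Z\le2\Big(\sum_ka_k+\E X\Big)\le44K\T^2\Delta .
\]
By orthogonality of martingale increments and Markov's inequality,
\begin{align*}
\Pr(\tau\le K)&\le64\,\E(\lambda_\tau-\lambda_1)^2\le256\Delta^2\,\E Z\le1/32,\\
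\Pr(Z>K/2)&\le88\T^2\Delta\le1/32 .
\end{align*}
Thus $\vartheta=1$ and $Y\ge K/2$ hold together with probability at least $1/16$. Now \eqref{eq:R} gives $R\ge K\Delta/32-K\Delta^2\ge K\Delta/64$, a contradiction. Hence $R\ge K\Delta/64=2^{-18}(K/\T)^{2/3}$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\noindent\textbf{The market.}
Put $L=\lfloor H/2\rfloor$, $g=\kappa/(12L)$ and $\cS=\{0,g,\kappa,\kappa+g,3\}$. The environment is an item $\vartheta$, drawn uniformly from $[A]$.

For $h\le L$ the state is $\kappa\xi_h+go_h$, where the $\xi_h$ are independent fair bits. The flag starts at $o_1=0$ and evolves by
\[
o_{h+1}=\max\{o_h,\ \ind\{w_h=\xi_h\}\}.
\]
It stays at zero as long as the bidder wins exactly when his valuation is low. An episode \emph{succeeds} if $o_{L+1}=0$. If it succeeds and $\upsilon_L=\vartheta$, the state is $3$ in all of the remaining $H-L$ steps. Otherwise the state is $0$ in those steps. For $h\le L$ the state determines $(\xi_h,o_h)$, so these dynamics are Markov.

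\medskip\noindent\textbf{Parts (a) and (b).}
A planner who sees the states can make every episode succeed and try the $A$ items in turn. This proves (a).

For (b), let the seller always offer item $\vartheta$, at price $\kappa$ in the first $L$ steps and at price $2$ afterwards. While the flag is zero, the bidder can always complete a success. Doing so gives him remaining utility at least $(H-L)-\kappa L\ge L/2$. Any path that fails gives at most $gL<L/2$. So he succeeds and buys all the later items, and the seller earns at least $2(H-L)\ge H$ per episode.

\medskip\noindent\textbf{Part (c).}
For $h\le L+1$, let $E_{kh}$ be the event that no episode before $k$ succeeded and $o_h^k=0$. We show that in equilibrium
\begin{equation}\label{eq:contract}
\Pr(E_{k,h+1})\le\tfrac23\Pr(E_{kh})\qquad\text{for all }h\le L .
\end{equation}

Fix $k$ and $h$. Play is a deterministic function of the bits, of $\vartheta$, and of the randomness drawn in advance. It does not depend on $\vartheta$ before the first success. So $E_{kh}$ is determined by that randomness and the bits before step $(k,h)$, and the bidder knows whether it has occurred.

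On $E_{kh}$, let him replace $\xi_h^k$ by $\tilde\xi=1-\xi_h^k$ and replace $\vartheta$ by an independent uniform item $\tilde\vartheta$. He keeps all other bits, which he can read from his real states. From then on he computes fictitious states from these variables and the observed actions, using the rules of the market. The replacement preserves the joint law of all the underlying variables, and it leaves earlier play unchanged. So Lemma~\ref{lem:fiction} applies. We bound its terms after dividing by $\gamma^k$.
\begin{itemize}
\item At step $(k,h)$, the real state minus the fictitious state is $\kappa(1-2\tilde\xi)$ on $E_{kh}$. Fictitious play has the equilibrium law. So this step contributes $\kappa$ times the following quantity, computed in equilibrium:
\begin{align*}
&\Pr(E_{kh},\,\xi_h^k=0,\,w_h^k=1)-\Pr(E_{kh},\,\xi_h^k=1,\,w_h^k=1)\\
&\qquad=\Pr(E_{kh},\,w_h^k\ne\xi_h^k)-\Pr(E_{kh},\,\xi_h^k=1)\\
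&\qquad=\Pr(E_{k,h+1})-\tfrac12\Pr(E_{kh}).
\end{align*}
\item In steps $h+1,\dots,L$ of episode $k$, only the flags can differ. These steps contribute at least $-gL\Pr(E_{kh})=-\frac\kappa{12}\Pr(E_{kh})$. In the first $L$ steps of later episodes, real and fictitious states coincide.
\item In the last $H-L$ steps of an episode, a term is negative only if the fictitious state is $3$. Until that state first appears, play does not depend on $\tilde\vartheta$, and each episode tries one item at step $L$. Given $E_{kh}$, the fictitious state $3$ therefore appears by episode $k+j$ with probability at most $(j+1)/A$. These steps contribute at least
\[
-3H\Pr(E_{kh})\sum_{j\ge0}\gamma^j\,\frac{j+1}{A}=-\frac{3H\T^2}{A}\Pr(E_{kh})\ge-\frac\kappa{12}\Pr(E_{kh}).
\]
\end{itemize}
The contributions sum to at most zero. Hence $\Pr(E_{k,h+1})\le(\frac12+\frac1{12}+\frac1{12})\Pr(E_{kh})$, which is \eqref{eq:contract}.

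The event $E_{k,L+1}$ says that $k$ is the first successful episode. Iterating \eqref{eq:contract}, the probability that any episode succeeds is at most $K(2/3)^L\le\kappa/6$. The expected welfare of each episode is therefore at most
\[
L\Big(\frac\kappa2+g\Big)+3H\cdot\frac\kappa6\le\frac{\kappa H}4+\frac\kappa{12}+\frac{\kappa H}2\le\kappa H .
\]
Proposition~\ref{prop:benchmark} gives the same bound for average revenue. Since $W^*\ge3(H-L)\ge H$, the regret bound follows.\qed

\end{document}
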